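# A Low-Degree Barrier to Fast Rates in Distribution-Free Matrix Completion

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bounded $n\times n$ matrix of rank $r$ can be estimated from $N$ noisy entries with mean squared error of order $rn/N$, up to a logarithm. This holds for every sampling pattern, provided that the error is averaged over the pattern. Known polynomial-time methods guarantee only $\sqrt{rn/N}$. This paper proves that low-degree polynomial estimators cannot close the gap. For binary data, they cannot improve the exponent $1/2$, even at rank one. For normal data sampled with replacement, they cannot attain any exponent above $2/3$, even with an arbitrary polynomial dependence on the rank. Both bounds allow the pattern to be known and the estimate to have any rank, and the first extends to online prediction.

## 1 Introduction

The observed entries of a data matrix are seldom a uniform sample. Users choose which items to rate, and test designers choose which questions each student answers. It is therefore desirable for a matrix completion method to work under every sampling pattern, with accuracy measured on entries from the same pattern. This distribution-free formulation goes back to Srebro, Alon and Jaakkola (2004).

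When sampling is close to uniform or has product form, nuclear-norm methods attain the *fast rate* $rn/N$ up to logarithms (Koltchinskii et al., 2011; Negahban and Wainwright, 2012; Klopp, 2014; Liu and Weng, 2024). Efficient methods also exist for patterns that contain a uniform sample (Cheng and Ge, 2018). Other guarantees depend on spectral, monotonicity or connectivity properties of the pattern (Foucart et al., 2019; Xi et al., 2024; Chen et al., 2024). Without any condition on the pattern, exhaustive search still attains the fast rate. The best polynomial-time guarantee that we know of, however, is the *slow rate* $\sqrt{rn/N}$ of max-norm regularization (Srebro and Shraibman, 2005; Foygel and Srebro, 2011; Cai and Zhou, 2013, 2016). Hazan et al. (2012) give its online counterpart.

Whether the fast rate can be attained efficiently under every pattern has, to our knowledge, remained open. The minimax lower bounds of Cai and Zhou concern max-norm balls, which are much larger than the set of rank-$r$ matrices. The hardness results of Gillis and Glineur (2011) and Hardt et al. (2014) concern finding a low-rank fit to worst-case data, so they do not constrain an estimator that may output any matrix. Luo and Gao (2024) prove low-degree lower bounds for fully observed block models, where the gap is in the number of blocks. Related barriers are known for sparse estimators in linear regression (Zhang et al., 2014) and for third-order tensors (Barak and Moitra, 2016).

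This paper answers the question negatively in the low-degree polynomial model (Hopkins, 2018; Schramm and Wein, 2022). For binary data, we construct patterns on which low-degree estimators of a rank-one matrix have risk at least $(n/N)^{1/2+\epsilon}$. This matches the exponent of the max-norm estimator. For normal data sampled with replacement, we prove the lower bound $(n/N)^{2/3+\epsilon}$ at rank at most $(N/n)^\epsilon$. The second construction embeds a system of three-variable parity equations in a real low-rank matrix. Both results are unconditional theorems about polynomials. They are not impossibility proofs for all polynomial-time algorithms.

Section 2 sets up the problem, and Section 3 describes the hard patterns. Section 4 states the lower bounds, and Section 5 discusses what remains open. All proofs are in the supplement.

## 2 Distribution-Free Matrix Completion

### 2.1 Notation

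Let $[n]=\{1,\dots,n\}$ and $\|M\|_\infty=\max_{i,j}|M_{ij}|$. We identify $\Omega\subset[n]\times[n]$ with a bipartite graph on the rows and columns. An edge set $H$ is *even* if every vertex has even degree in $H$. Every even set is an edge-disjoint union of cycles. We write $M^H=\prod_{e\in H}M_e$, and use $\oplus$ for coordinatewise addition modulo 2. Random signs are *$t$-wise uniform* if any $t$ or fewer of them are independent and uniform.

### 2.2 Problem Setup

The unknown matrix belongs to
$$\mathcal M_r=\{M\in\mathbb R^{n\times n}:\operatorname{rank}(M)\le r,\ \|M\|_\infty\le1\}.$$
The pattern $\Omega$ is arbitrary and known, and the loss is
$$L_\Omega(\hat M,M)=\frac1{|\Omega|}\sum_{e\in\Omega}(\hat M_e-M_e)^2 .$$
We consider two observation models.

**Binary model.** For each $e\in\Omega$ we observe one response $Y_e\in\{\pm1\}$ with mean $M_e$. The responses are independent, and $N=|\Omega|$.

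**Normal model.** Positions $e_1,\dots,e_N$ are drawn independently and uniformly from $\Omega$. We observe these positions and the responses $M_{e_s}+\xi_s$, where the $\xi_s$ are independent standard normal variables.

Two standard estimators serve as benchmarks in both models when $N\ge rn$. Our proofs do not use their guarantees.

**Least squares over a net.** Choosing a row basis of maximal volume writes each $M\in\mathcal M_r$ as $UV^T$, with $U,V\in[-1,1]^{n\times r}$. Rounding the factors gives a net of entrywise radius $n/N$ and log-cardinality $O(rn\log(eN/n))$. Least squares over this net takes exponential time and has risk $O(rn\log(eN/n)/N)$.

**Max-norm estimator.** Every $M\in\mathcal M_r$ has factorization norm, also called max-norm, at most $\sqrt r$ (Linial et al., 2007). Least squares under this constraint and $\|M\|_\infty\le 1$ is a semidefinite program. Its risk is $O(\sqrt{rn/N})$, by the complexity bound of Srebro and Shraibman (2005).

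### 2.3 Low-Degree Estimators

An estimator has *degree $\ell$* if each $\hat M_e$ is a polynomial of degree at most $\ell$ in the responses. Its coefficients may depend in any way on $e$, on $\Omega$ and on the sampled positions.

Degree $O(\log n)$ suffices for power iteration, and failure at much larger degrees is a standard form of evidence for computational hardness. The correspondence with running time has exceptions (Holmgren and Wein, 2021; Buhai et al., 2025), and we assume no conjecture about it.

## 3 Construction of Hard Patterns

### 3.1 Sparse Patterns with Prescribed Types

In both constructions, each row and column has a known type. We preserve the transition structure among types while removing short cycles, using the deletion method of Erdős (1959).

**Construction 1 (Sparse pattern).**

- **Input:** A set $\mathcal X$ of $n_0$ types, a symmetric stochastic matrix $P$ on $\mathcal X$, and parameters $d$ and $g$.
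- **Step 1.** Give each type to $n_1=\lfloor n/n_0\rfloor$ rows and $n_1$ columns. Denote the types of row $i$ and column $j$ by $x_i$ and $x'_j$.
- **Step 2.** Include each pair $(i,j)$ independently with probability $dP(x_i,x'_j)/n_1$.
- **Step 3.** Delete one edge from each cycle of length less than $g$.
- **Output:** The remaining edge set $\Omega$.

Rows and columns without a type stay isolated, and the matrices below are zero on them. The value of $g$ is specified in Lemma 1. We fix one suitable outcome $\Omega$ before drawing the matrix.

### 3.2 A Rank-One Construction for Binary Data

**Construction 2 (Hidden support).**

- **Input:** Integers $q,k$, a degree $d$, and small constants $\eta,\lambda>0$.
- **Step 1.** Run Construction 1 with $\mathcal X=[q]^k$. One step of $P$ independently redraws each coordinate, uniformly from $[q]$, with probability $\eta$.
- **Step 2.** Draw $\theta\in\{\pm1\}^{k\times q}$ uniformly. Put $S(x)=\sum_{l=1}^k\theta_{l,x(l)}$ and $b=\eta\lambda k/2$. Call row $i$ *active* if $S(x_i)\ge b$, and column $j$ *active* if $S(x'_j)\le-b$.
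- **Step 3.** Draw independent uniform signs $\sigma_i$ and $\sigma'_j$.
- **Output:** $\Omega$ and $M_{ij}=\frac12\sigma_i\sigma'_j\,\mathbf 1\{i\text{ active}\}\,\mathbf 1\{j\text{ active}\}$.

The use of level sets of a linear score to obtain sparse induced subgraphs is familiar from Ruzsa–Szemerédi graphs (Fischer et al., 2002).

The following heuristic explains the exponent. Adjacent types agree in most coordinates, so $M$ is nonzero on only a small fraction $\delta$ of $\Omega$. A product of responses has nonzero mean only on a union of cycles. There are roughly $d^t$ long cycles of length $t$, and a typical one is entirely active with probability roughly $\delta^t$. The squared means therefore sum to about $(d\delta^2)^t$, which is negligible when $\delta$ is slightly below $d^{-1/2}$.

**Theorem 1 (Informal version of Theorem 3).** *With suitable parameters, low-degree estimators under Construction 2 have risk at least $(n/N)^{1/2+\epsilon}$.*

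### 3.3 A Parity Construction for Normal Data

With normal or repeated responses, second moments carry information about the support of $M$. We therefore use matrices whose absolute value is constant on $\Omega$.

Let $h\ge4$ be a power of two, let $k\ge2$, and put $w=hk-1$. Let $\mathcal U=[2^h]^w$ be a set of *words*, of size $L=2^{hw}$. A *partial word* $J$ assigns symbols to $|J|$ of the $w$ positions. We write $J\subset u$ if the word $u$ extends $J$.

Let $\mathcal J$ consist of the partial words of size $1$ or $h-1$. Put $m=|\mathcal J|$ and $\mathcal X=\{0,1\}^{\mathcal J}$. For $u\in\mathcal U$, define $v_u\in\mathcal X$ by $v_u(J)=\mathbf 1\{J\subset u\}$, and set
$$\chi_u(x)=\prod_{J\subset u,\ |J|=h-1}(-1)^{x(J)},\qquad A_u(x)=\sum_{J\subset u,\ |J|=1}x(J),$$
$$Q(a)=\frac1{(k-1)!}\prod_{s=1}^{k-1}\Big(\frac{a+1}h-s\Big),\qquad G_u(x,x')=\frac{\chi_u(x)-\chi_u(x')}2\,Q\big(A_u(x\oplus x')\big).$$
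For $\theta\in\{\pm1\}^{\mathcal U}$, let $W_\theta=\sum_u\theta_uG_u$.

**Construction 3 (Hidden parities).**

- **Input:** Integers $h,k,\ell$ and a degree $d$.
- **Step 1.** Run Construction 1, where $P$ moves from $x$ to $x\oplus v_u$ for a uniform word $u$. We call $u$ the *color* of that step or edge.
- **Step 2.** Put $\tau^2=10L(m+2\ell)$. Draw $\theta$ from a $2\ell$-wise uniform distribution supported on $\{\theta:\|W_\theta\|_\infty\le\tau\}$. Lemma 7 shows that one exists.
- **Step 3.** Draw independent uniform signs $\sigma_i$ and $\sigma'_j$.
- **Output:** $\Omega$ and $M_{ij}=\sigma_i\sigma'_jW_\theta(x_i,x'_j)/\tau$.

Lemma 6 shows that $M$ has rank at most $2L^{2/h}$ and that, on an edge of color $u$,
$$\tau M_{ij}=\chi_u(x_i)\,\sigma_i\sigma'_j\theta_u. \tag{1}$$
The factor $\chi_u(x_i)$ is known, so each entry on $\Omega$ encodes a parity of three hidden signs.

The matrix $W_\theta$ is a real-valued variant of the two-server private information retrieval scheme of Dvir and Gopi (2016), which builds on Woodruff and Yekhanin (2005). The pairing of a modular polynomial with a real polynomial comes from Frankl and Wilson (1981) and Alon (1998).

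**Theorem 2 (Informal version of Theorem 4).** *With suitable parameters, Construction 3 has rank at most $(N/n)^\epsilon$, and low-degree estimators have risk at least $(n/N)^{2/3+\epsilon}$.*

## 4 Theoretical Results

Expectations below include the prior on $M$. Each bound therefore also holds for the worst-case risk over $\mathcal M_r$.

### 4.1 Lower bound for the binary model

**Theorem 3.** *For every $\epsilon\in(0,1)$ there is a constant $C_\epsilon$ with the following property. Suppose that*
$$d\ge C_\epsilon,\qquad \ell\ge2,\qquad \log n\ge C_\epsilon\log d\,\log\ell .$$
*Then there are a pattern $\Omega$ with $dn/2\le|\Omega|\le2dn$ and a prior on $\mathcal M_1\cap\{0,\pm\frac12\}^{n\times n}$ such that every estimator of degree $\ell$ in the binary model satisfies*
$$\mathbb E\,L_\Omega(\hat M,M)\ge d^{-1/2-\epsilon}.$$

**Remark 1.** On the same pattern, exhaustive search has risk $O(d^{-1}\log d)$ and the max-norm estimator has risk $O(d^{-1/2})$. For fixed $d$, the theorem covers degrees that are a positive power of $n$. For polylogarithmic degrees, it allows $d$ as large as $n^{c/\log\log n}$, so the gap exceeds every power of $\log n$.

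**Remark 2.** Under this prior, the matrix of log-odds is $(2\log3)M$. The hard instances thus also belong to the logistic model of Davenport et al. (2014), with a bounded natural parameter of rank at most one.

**Corollary 1 (Held-out and online prediction).** *In the setting of Theorem 3, suppose that each $\hat M_e$ has degree $\ell$ and does not depend on $Y_e$. Then*
$$\mathbb E\Big[\sum_{e\in\Omega}(\hat M_e-Y_e)^2-\min_{M'\in\mathcal M_1}\sum_{e\in\Omega}(M'_e-Y_e)^2\Big]\ge Nd^{-1/2-\epsilon}.$$

This applies to online forecasters that see the entries in any fixed order. The bound has order $d^{-\epsilon}\sqrt{nN}$, whereas exponential weights over the net of Section 2.2 has regret $O(n\log d)$.

### 4.2 Lower bound for the normal model

**Theorem 4.** *For every $\epsilon\in(0,1)$ there is $\gamma>0$ with the following property. For all sufficiently large $n$, there are a pattern $\Omega$, a sample size $N\le n^2$, a rank $r$ with*
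$$\exp\{(\log n)^\gamma\}\le r\le(N/n)^\epsilon,$$
*and a prior on $\mathcal M_r$ such that every estimator of degree at most $r^{1/\epsilon}$ in the normal model satisfies*
$$\mathbb E\,L_\Omega(\hat M,M)\ge(n/N)^{2/3+\epsilon}.$$

**Remark 3.** The proof also covers sums of arbitrary functions, each depending on the responses at no more than $r^{1/\epsilon}$ distinct entries. Averaging or thresholding repeated responses therefore does not evade the bound.

**Corollary 2 (Polynomial dependence on the rank).** *Fix $A>0$ and $\beta>2/3$. In the normal model, no family of estimators of degree at most $(r\log n)^A$ has risk $O\{(r\log N)^A(n/N)^\beta\}$ uniformly over $n,N,r,\Omega$ and $M\in\mathcal M_r$.*

## 5 Discussions

These results show that the sampling pattern alone can create a low-degree barrier in matrix completion. With one binary response per entry, the barrier appears at rank one and matches the exponent of the max-norm estimator. With normal responses, it rules out the fast rate under any polynomial dependence on the rank.

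Several questions remain. In the normal model, we do not determine the best exponent between $1/2$ and $2/3$, and our construction needs a growing rank. For superlogarithmic degrees, both constructions have $N=n^{1+o(1)}$, so denser regimes are not covered. Finally, we have no reduction from a standard cryptographic or average-case assumption, which would be needed to extend the conclusions to all polynomial-time algorithms.

# Supplementary Material

## A Analysis of Construction 1

A *walk system* of shape $(t_1,\dots,t_c)$ is a list of $c$ sequences $(x^a_0,\dots,x^a_{t_a})$ in $\mathcal X$, where the $t_a$ are positive even integers. Its length is $t=\sum_at_a$. A *random* walk system consists of independent Markov chains with kernel $P$ and uniform starting points.

A *cycle list* $\Gamma$ is a nonempty ordered list of edge-disjoint cycles, each with a chosen starting row and direction. The types along these cycles form a walk system with $x^a_{t_a}=x^a_0$. Let $c(\Gamma)$ be the number of cycles and $t(\Gamma)$ the number of edges. Let $\rho(\Gamma)$ be $t(\Gamma)$ minus the number of distinct vertices.

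**Lemma 1.** *Let $\eta\in(0,1)$, $d\ge4^{1/\eta}$, $T\ge2$, $B\ge1$ and $n\ge(TdBn_0)^{20/\eta}$. Let $\phi:\mathcal X^2\to[0,1]$ satisfy*
$$\bar\phi:=n_0^{-1}\sum_{x,x'}P(x,x')\phi(x,x')\ge1/d.$$
*Let $\Psi\ge0$ be a function on walk systems such that, for every shape with $t\le T$, a random walk system satisfies*
$$\mathbb E\Psi\le B^cd^{-(1+3\eta)t}. \tag{2}$$
*Take $g=\lceil\eta^{-1}\log_d(d^3T^2Bn_0)\rceil$. With positive probability, the output of Construction 1 satisfies*
$$\frac{dn}2\le|\Omega|\le2dn,\qquad\sum_{(i,j)\in\Omega}\phi(x_i,x'_j)\ge\frac{\bar\phi\,dn}2, \tag{3}$$
$$\Sigma:=\sum_{\Gamma\text{ in }\Omega:\ t(\Gamma)\le T}T^{2c(\Gamma)+2\rho(\Gamma)}\,\Psi(\Gamma)\le\frac1d. \tag{4}$$

*Proof.* The assumption on $n$ gives $n_1\ge\max(d,T^3)$ and $n_0n_1\ge0.9n$.

Fix a closed walk system of length $t\le T$, and choose vertices realizing it one position at a time. Each position receives either a new vertex, in at most $n_1$ ways, or an earlier vertex, in at most $T$ ways. The second choice increases $\rho$ by one. Hence the sum of $T^{2\rho}$ over all realizations is at most $(n_1+T^3)^t\le(2n_1)^t$.

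A realization with distinct edges is present after Step 2 with probability
$$(d/n_1)^t\prod_{a,s}P(x^a_s,x^a_{s+1}).$$
The sum of $\Psi\prod P$ over all walk systems of a given shape, closed or not, equals $n_0^c\,\mathbb E\Psi$.

There are at most $2^t$ shapes of length $t$. Only cycles of length at least $g$ survive Step 3, so $c\le t/g$. Since $d^{\eta g}\ge d^3T^2Bn_0$ and $d^\eta\ge4$,
$$\mathbb E\Sigma\le\sum_{t\ge g}2^t(T^2Bn_0)^{t/g}(2d)^td^{-(1+3\eta)t}\le\sum_{t\ge g}d^{-\eta t}\le\tfrac43d^{-3}.$$
By Markov's inequality, (4) fails with probability at most $1/12$.

The expected number of cycles shorter than $g$ is at most
$$\sum_{t<g}d^t\operatorname{tr}(P^t)\le n_0d^g\le(TdBn_0)^{5/\eta}\le n^{1/4}.$$
Thus Step 3 deletes at most $\sqrt n$ edges, except with probability $n^{-1/4}$.

Before deletion, both quantities in (3) are sums of independent variables in $[0,1]$. Their means are $dn_0n_1$ and $\bar\phi\,dn_0n_1$, both at least $0.9n$. By Chebyshev's inequality, both are within ten percent of their means, except with probability $224/n$. The three failure probabilities sum to less than one, and outside these events (3) and (4) hold. ∎

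## B Proof of Theorem 3

Section B.1 bounds the signal from below, and Section B.2 bounds the probability that cycles are active. Section B.3 converts the latter into a risk bound, and Section B.4 chooses the parameters.

Throughout this section, $0<\eta\le1/20$ and
$$T=\ell+1,\qquad q=\lceil4T/\lambda^3\rceil,\qquad\zeta=\eta\lambda^2/4.$$
The constant $\lambda\in(0,1/2]$ is sufficiently small in terms of $\eta$ alone. Constants in $O(\cdot)$ depend only on $\eta$.

### B.1 Size of the signal

Let $\phi(x,x')=\mathbb P_\theta\{S(x)\ge b,\ S(x')\le-b\}$. For $e=(i,j)$, write $\phi_e=\phi(x_i,x'_j)$, so that $\mathbb EM_e^2=\phi_e/4$.

**Lemma 2.** *For all $x,x'$, we have $\phi(x,x')\le\exp(-\eta^2\lambda^2k/8)$. There is $k_0=k_0(\eta,\lambda)$ such that $\bar\phi\ge e^{-(1+\eta)\zeta k}$ for $k\ge k_0$.*

*Proof.* The first claim is Hoeffding's inequality.

For the second, let $(x,x')$ be one stationary step of $P$, and put $\eta'=\eta(1-1/q)$. The pairs $(\theta_{l,x(l)},\theta_{l,x'(l)})$ are independent over $l$. Each of $(1,-1)$ and $(-1,1)$ has probability $\eta'/4$, and the other two values are equally likely.

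Tilt this law by multiplying the first two probabilities by $1+v$ and $1-v$ respectively, where $v=\lambda(1+\lambda)$. The coordinates then have means $\eta'v/2$ and $-\eta'v/2$. For small $\lambda$,
$$\eta'v/2\ge(1+\lambda/2)\,b/k.$$
The relative entropy of the tilted law with respect to the original is
$$I=\tfrac{\eta'}4\{(1+v)\log(1+v)+(1-v)\log(1-v)\}\le\zeta+O(\lambda^3).$$

Consider the event that $S(x)\ge b$, $S(x')\le-b$, and the log-likelihood ratio is at most $k(I+\lambda^3)$. All summands involved are uniformly bounded. By Chebyshev's inequality, this event has tilted probability at least $1/2$ for large $k$, uniformly in $q$. Hence $\bar\phi\ge\frac12e^{-k(I+\lambda^3)}$, which gives the claim for small $\lambda$ and large $k$. ∎

### B.2 Probability of active cycles

For a group of walks, let $\pi$ be the probability over $\theta$ that
$$(-1)^sS(x^a_s)\ge b\quad\text{for every walk }a\text{ in the group and every }0\le s<t_a.$$
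For a walk system, define $\Psi$ as the maximum of $\prod_{\text{groups}}\pi^2$ over all divisions of its list into consecutive groups.

**Lemma 3.** *For every shape with $t\le T$,*
$$\mathbb E\Psi\le e^{ck}\exp\{-2(1-2\eta)\zeta kt\}.$$

*Proof.* Take a group of length $t'$. Let $m_{l,v}$ be the sum of $(-1)^s$ over its positions with $x^a_s(l)=v$. On the event defining $\pi$, we have $\sum_{l,v}m_{l,v}\theta_{l,v}\ge t'b$. The exponential Markov inequality gives
$$\pi\le e^{-\lambda t'b}\prod_{l,v}\cosh(\lambda m_{l,v}). \tag{5}$$

Fix a coordinate $l$. Its redrawing times cut the positions $0,\dots,t_a-1$ of each walk into runs. Given these times, the runs carry independent uniform symbols. Let $O_l$ be the number of runs of odd length in the whole system. Let $R_l$ be the number of runs whose symbol already occurred in an earlier run of any walk.

An even run contributes zero to its $m_{l,v}$, and an odd run contributes $\pm1$. Adding an odd run with a new symbol multiplies the product in (5) by $\cosh\lambda$. Adding one with a repeated symbol multiplies it by at most $e^\lambda$. With $z=\cosh^2\lambda$, we obtain
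$$\Psi\le e^{-\eta\lambda^2kt}\prod_{l=1}^kz^{O_l}e^{2\lambda R_l}. \tag{6}$$
The $k$ factors are independent.

There are at most $t$ runs, and each repeats a symbol with conditional probability at most $T/q\le\lambda^3/4$. Since $e^{2\lambda}-1\le4\lambda$,
$$\mathbb E[e^{2\lambda R_l}\mid\text{redrawing times}]\le e^{\lambda^4t}. \tag{7}$$

To control $O_l$, track whether the current run has odd or even length, and give weight $z$ to each completed odd run. The weighted transition matrix, in the order odd, even, is
$$\begin{pmatrix}\eta z&1-\eta\\1&0\end{pmatrix}.$$
Its largest eigenvalue $\Lambda\ge1$ solves $\Lambda^2=\eta z\Lambda+1-\eta$. The corresponding eigenvector $(\Lambda,1)^T$ dominates $(1,1)^T$. The completed runs of walk $a$ therefore have expected weight at most $\Lambda^{t_a}$, and its last run contributes at most a factor $z$. Thus
$$\mathbb Ez^{O_l}\le z^c\Lambda^t. \tag{8}$$

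At $z=1$ we have $\Lambda=1$ and $\partial\Lambda/\partial z=\eta/(2-\eta)$. Hence $\log\Lambda=\eta\lambda^2/(2-\eta)+O(\lambda^4)$. For small $\lambda$,
$$\eta\lambda^2-\log\Lambda-\lambda^4=\eta\lambda^2\frac{1-\eta}{2-\eta}+O(\lambda^4)\ge2(1-2\eta)\zeta.$$
Combining (6)–(8) with $z\le e$ proves the lemma. ∎

### B.3 From cycles to estimation error

The next lemma is a form of the cumulant bound of Schramm and Wein (2022). We prove it by a dual certificate, in the manner of Sohn and Wein (2025).

**Lemma 4.** *Consider the binary model with a prior satisfying $\|M\|_\infty\le1/2$. Let $X$ be a bounded function of $M$, and let $F\subset\Omega$. Define $\kappa_G$ recursively by*
$$\sum_{G\subset H}\kappa_G\,\mathbb EM^{H\setminus G}=\mathbb E[XM^H],\qquad H\subset F. \tag{9}$$
*Every polynomial $f$ of degree at most $\ell$ in $(Y_e)_{e\in F}$ satisfies*
$$(\mathbb E[Xf])^2\le\mathbb Ef^2\sum_{G\subset F,\ |G|\le\ell}(4/3)^{|G|}\kappa_G^2.$$

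*Proof.* Set
$$Z=\sum_{G\subset F,\ |G|\le\ell}\kappa_G\prod_{e\in G}\frac{Y_e-M_e}{1-M_e^2}.$$
For $H\subset F$ with $|H|\le\ell$, conditional independence gives
$$\mathbb E[ZY^H\mid M]=\sum_{G\subset H}\kappa_GM^{H\setminus G}.$$
By (9), $\mathbb E[Zf]=\mathbb E[Xf]$. The products defining $Z$ are orthogonal given $M$, with second moments at most $(4/3)^{|G|}$. The claim follows from the Cauchy–Schwarz inequality. ∎

**Lemma 5.** *Under Construction 2, let $\Sigma$ be as in (4), with $\Psi$ from Section B.2. For every $e\in\Omega$ and every polynomial $f$ of degree at most $\ell$ in the responses,*
$$\mathbb E(f-M_e)^2\ge\phi_e/4-8\phi_e^2-8\Sigma.$$

*Proof.* For an even set $H$, let $\pi(H)$ be the probability that all its vertices are active. Averaging over the vertex signs gives $\mathbb EM^H=2^{-|H|}\pi(H)$ for even $H$, and $\mathbb EM^H=0$ otherwise. For nonempty $H$, define
$$K(H)=\sum_{(H_1,\dots,H_p)}\prod_{a=1}^p\pi(H_a),$$
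where the sum is over ordered partitions of $H$ into nonempty even sets.

*Step 1: summing $K(H)^2$.* Let $H$ be even with $|H|\le T$. Fix a spanning forest of $H$, and let $\nu$ be the number of edges outside it. An even subset of $H$ is determined by its edges outside the forest, since a forest has no nonempty even subset. Labeling these $\nu$ edges by their block indices therefore determines an ordered partition. So there are at most $T^\nu$ ordered partitions, and
$$K(H)^2\le T^\nu\sum_{(H_1,\dots,H_p)}\prod_a\pi(H_a)^2.$$

For each partition, decompose the blocks into cycles and concatenate them into a cycle list $\Gamma$. Then $\prod_a\pi(H_a)^2\le\Psi(\Gamma)$. Since $H$ has at most $c(\Gamma)$ components, $\nu\le\rho(\Gamma)+c(\Gamma)$. At most $2^{c(\Gamma)}\le T^{c(\Gamma)}$ ordered partitions produce the same list. Consequently,
$$\sum_{1\le|H|\le T}K(H)^2\le\Sigma. \tag{10}$$

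*Step 2: polynomials that omit $Y_e$.* Iterating (9) gives
$$\kappa_G=\sum(-1)^p\,\mathbb E[XM^{G_0}]\prod_{a=1}^p\mathbb EM^{G_a}.$$
Here $(G_0,\dots,G_p)$ ranges over ordered partitions of $G$ with $p\ge0$, in which only $G_0$ may be empty.

Take $F=\Omega\setminus\{e\}$. For $X=M_e$, the formula yields $|\kappa_G|\le2^{-|G|}K(G\cup\{e\})$.

For $X=M_e^2$, we have $\kappa_\emptyset=\phi_e/4$. Since $M_e^2$ does not depend on the vertex signs, $\mathbb E[M_e^2M^{G_0}]$ vanishes unless $G_0$ is even. In the even case, it lies between $0$ and $2^{-|G_0|-2}\pi(G_0)$. Separating the terms with $G_0$ empty and nonempty gives $|\kappa_G|\le2^{-|G|}K(G)$ for $G\ne\emptyset$.

Put $D_e=(\phi_e^2+\Sigma)^{1/2}$. By Lemma 4 and (10), every $f'$ of degree at most $\ell$ that omits $Y_e$ satisfies
$$\max\{|\mathbb E[M_ef']|,\ |\mathbb E[M_e^2f']|\}\le D_e\|f'\|_{L^2}. \tag{11}$$

*Step 3: restoring $Y_e$.* Let $f_y$ be $f$ with $Y_e$ fixed to $y\in\{\pm1\}$. Given $M$ and the other responses, $Y_e=y$ has probability $(1+yM_e)/2\ge1/4$. By (11),
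$$\mathbb E[M_ef]=\frac12\sum_y\mathbb E[(M_e+yM_e^2)f_y]\le D_e\sum_y\|f_y\|_{L^2},$$
while $\mathbb Ef^2\ge\frac14\sum_y\|f_y\|_{L^2}^2$. Therefore
$$\mathbb E(f-M_e)^2\ge\frac{\phi_e}4+\sum_y\Big(\frac14\|f_y\|_{L^2}^2-2D_e\|f_y\|_{L^2}\Big)\ge\frac{\phi_e}4-8D_e^2.\qquad∎$$

### B.4 Choice of parameters

*Proof of Theorem 3.* Take $\eta=\epsilon/20$, fix $\lambda$ as required by Lemmas 2 and 3, and set
$$k=\Big\lceil\frac{(1+3\eta)\log d}{2(1-2\eta)\zeta}\Big\rceil,\qquad B=e^k.$$
Lemma 3 gives condition (2).

For $\eta\le1/20$, we have $(1+\eta)(1+3\eta)/(1-2\eta)\le1+7\eta$. When $d$ is sufficiently large in terms of $\epsilon$, Lemma 2 therefore gives
$$\bar\phi\ge d^{-1/2-4\eta}\ge1/d,\qquad\max_{x,x'}\phi(x,x')\le1/64.$$

Since $n_0=q^k$, we have $\log(TdBn_0)=O(\log d\,\log\ell)$. Thus Lemma 1 applies if $C_\epsilon$ is large enough. Fix a pattern satisfying (3) and (4), and use the prior of Construction 2. Lemma 5 yields
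$$\mathbb E\,L_\Omega(\hat M,M)\ge\frac1{|\Omega|}\sum_{e\in\Omega}\frac{\phi_e}8-\frac8d\ge\frac{d^{-1/2-4\eta}}{32}-\frac8d.$$
For sufficiently large $d$, this is at least $d^{-1/2-\epsilon}$. ∎

## C Proof of Theorem 4

Section C.1 verifies the rank bound and identity (1). Section C.2 constructs the prior, and Section C.3 establishes limited independence on the pattern. Section C.4 bounds the risk.

### C.1 Rank and entries

**Lemma 6.** *For all words $u,u'$, all $x\in\mathcal X$ and all $\theta$,*
$$\|G_u\|_\infty\le1,\qquad G_u(x,x\oplus v_{u'})=\chi_u(x)\mathbf 1\{u=u'\},\qquad\operatorname{rank}(W_\theta)\le2\cdot4^w.$$

*Proof.* For $0\le a\le w$, the number $z=(a+1)/h$ lies in $[j,j+1]$ for some integer $0\le j\le k-1$. Then
$$\prod_{s=1}^{k-1}|z-s|\le j!\,(k-1-j)!\le(k-1)!.$$
Hence $|Q(a)|\le1$, which proves the first claim.

Suppose that $u$ and $u'$ agree in $a$ positions. Then $A_u(v_{u'})=a$ and $\chi_u(v_{u'})=(-1)^{\binom a{h-1}}$, so
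$$G_u(x,x\oplus v_{u'})=\chi_u(x)\,Q(a)\,\mathbf 1\Big\{\tbinom a{h-1}\text{ is odd}\Big\}.$$
Since $h$ is a power of two, Lucas' theorem shows that $\binom a{h-1}$ is odd exactly when $a\equiv-1\pmod h$. These values are $a=sh-1$ with $1\le s\le k$. The polynomial $Q$ vanishes at those with $s<k$ and equals one at $a=w$. This proves the second claim, and hence (1).

For fixed $x$, the function $A_u(x\oplus x')$ is affine in the $w$ bits $x'(J)$ with $J\subset u$ and $|J|=1$. Thus $Q(A_u(x\oplus x'))$ is a combination of multilinear monomials in $x'$, indexed by partial words of size at most $k-1$. Over all words $u$, there are at most $2^w2^{h(k-1)}\le4^w$ such monomials. It follows that
$$V(x,x')=\frac12\sum_u\theta_u\chi_u(x)\,Q(A_u(x\oplus x'))$$
has rank at most $4^w$. Finally, $W_\theta=V-V^T$. ∎

Repeating rows or columns and changing their signs do not increase the rank. Hence Construction 3 produces a matrix in $\mathcal M_r$ with $r=2\cdot4^w=2L^{2/h}$.

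### C.2 A prior with bounded entries

Conditioning uniform signs on $\|W_\theta\|_\infty\le\tau$ could destroy their exact independence. We use instead the separation argument of Austrin and Håstad (2011).

**Lemma 7.** *There is a $2\ell$-wise uniform distribution supported on $\mathcal F=\{\theta:\|W_\theta\|_\infty\le\tau\}$.*

*Proof.* Otherwise, the origin lies outside the convex hull of the vectors
$$\Big(\prod_{u\in I}\theta_u\Big)_{1\le|I|\le2\ell},\qquad\theta\in\mathcal F.$$
A separating hyperplane then gives a nonzero multilinear polynomial $f$, of degree at most $2\ell$ and with no constant term, that is positive on $\mathcal F$.

Let $\theta$ be uniform. Bonami's inequality states that $\|f\|_4\le3^{\deg(f)/2}\|f\|_2$ (O'Donnell, 2014, Chapter 9). Together with $\|f\|_2^3\le\|f\|_1\|f\|_4^2$, it gives $\|f\|_1\ge9^{-\ell}\|f\|_2$. Since $\mathbb Ef=0$,
$$\tfrac12\|f\|_1=\mathbb E[\,|f|\,\mathbf 1\{f<0\}]\le\|f\|_2\,\mathbb P(f<0)^{1/2}.$$
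Hence $\mathbb P(\theta\notin\mathcal F)\ge81^{-\ell}/4$.

On the other hand, Lemma 6, Hoeffding's inequality and a union bound give
$$\mathbb P(\theta\notin\mathcal F)\le2\cdot4^me^{-\tau^2/(2L)}=2\cdot4^me^{-5m-10\ell}<81^{-\ell}/4.$$
This is a contradiction. ∎

### C.3 Limited independence on the pattern

**Lemma 8.** *Let $\eta\in(0,1)$ and $d=\{L/(2\ell)\}^{1/(2+6\eta)}$. Suppose that $d\ge4^{1/\eta}$ and $n\ge(2\ell d\,2^m)^{20/\eta}$. Then $\Omega$ in Construction 3 can be chosen so that $dn/2\le|\Omega|\le2dn$ and the signs $(\tau M_e)_{e\in\Omega}$ are $2\ell$-wise uniform.*

*Proof.* Let $\Psi$ indicate that every color occurs an even number of times in a walk system. The colors of a random system are independent and uniform. For $t\le T=2\ell$, a union bound over pairings of the steps gives
$$\mathbb E\Psi\le(t-1)!!\,L^{-t/2}\le(2\ell/L)^{t/2}=d^{-(1+3\eta)t}.$$

Apply Lemma 1 with $B=1$ and $\phi\equiv1$. Each nonzero term of (4) is at least one, while $\Sigma<1$. Hence every nonempty even set of at most $2\ell$ edges uses some color an odd number of times.

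Now take $H\subset\Omega$ with $1\le|H|\le2\ell$, and use (1). If $H$ is not even, averaging over the vertex signs gives $\mathbb EM^H=0$. If $H$ is even, then $M^H$ is a constant times a nonempty product of at most $2\ell$ distinct coordinates of $\theta$. Again $\mathbb EM^H=0$. The vanishing of all these moments is equivalent to $2\ell$-wise uniformity. ∎

### C.4 Risk bound and choice of parameters

*Proof of Theorem 4.* Let $h$ be a sufficiently large power of four, depending only on $\epsilon$. Set
$$\gamma=1/h,\qquad\eta=h^{-1/2},\qquad k=\lceil(\log n)^\gamma\rceil,\qquad\ell=L^\eta,\qquad r=2\cdot4^w.$$
Then $r\ge\exp\{(\log n)^\gamma\}$ and $\ell=2^{w\sqrt h}\ge r^{1/\epsilon}$. Moreover,
$$m\le2(w2^h)^{h-1}=o(\log n),\qquad\log L=o(\log n).$$
Lemma 8 therefore applies for large $n$. Fix its pattern, and put $N=\lfloor\tau^2|\Omega|/4\rfloor$, which is at most $n^2$.

Given the sampled positions and the noise variables, $(\hat M_e-M_e)^2$ is a polynomial of degree at most $2\ell$ in $(M_{e'})_{e'\in\Omega}$. Its expectation is thus unchanged if these entries are replaced by independent uniform elements of $\{\pm1/\tau\}$.

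Under this replacement, only the $N_e$ responses at $e$ carry information about $M_e$. Given the positions, their two possible laws have relative entropy $2N_e/\tau^2$. By Pinsker's inequality, the total variation distance is at most $\sqrt{N_e}/\tau$. Any test of the sign of $M_e$ therefore errs with probability at least $(1-\sqrt{N_e}/\tau)/2$.

An error in the sign of $\hat M_e$ costs at least $\tau^{-2}$. Since $\mathbb E\sqrt{N_e}\le\sqrt{N/|\Omega|}\le\tau/2$, we obtain
$$\mathbb E\,L_\Omega(\hat M,M)\ge\frac1{4\tau^2}.$$

As $n\to\infty$ with $h$ fixed, $m$ is polylogarithmic in $L$. Hence
$$\tau^2=L^{1+\eta+o(1)},\qquad N/n=L^{\alpha+o(1)},\qquad\alpha=1+\eta+\frac{1-\eta}{2+6\eta}.$$
As $h\to\infty$, we have $(1+\eta)/\alpha\to2/3$ and $2/(h\alpha)\to0$. For $h$ sufficiently large, and then $n$ sufficiently large, it follows that
$$\frac1{4\tau^2}\ge(n/N)^{2/3+\epsilon},\qquad r=2L^{2/h}\le(N/n)^\epsilon.\qquad∎$$

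## D Proof of Corollaries

*Proof of Corollary 1.* Given $M$ and the other responses, $Y_e-M_e$ has mean zero. Hence
$$\mathbb E[(\hat M_e-Y_e)^2-(M_e-Y_e)^2]=\mathbb E(\hat M_e-M_e)^2.$$
Sum over $e$, use $M\in\mathcal M_1$, and apply Theorem 3. ∎

*Proof of Corollary 2.* Apply Theorem 4 with $\epsilon<\min(1,1/A)$ and $(A+2)\epsilon<\beta-2/3$. On its instances, $\log N=r^{o(1)}$. Thus $(r\log n)^A\le r^{1/\epsilon}$ for large $n$, and
$$(r\log N)^A(n/N)^\beta=o\{(n/N)^{2/3+\epsilon}\}.$$
The proposed risk bound would contradict Theorem 4. ∎
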